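# The Limits of Localization for High-Frequency Option Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chong and Todorov expand the high-frequency increments of option-based volatility estimators, assuming that the log-price is a deep Itô semimartingale with locally bounded coefficients. We determine the accuracy that such an assumption can support. Our models have no jumps, bounded variance and infinitely many hidden layers. Options are observed without error, their tenors are short but at least $T$, and the time step is $\Delta\ll T$.

A two-tenor estimator recovers a typical increment of the spot variance with error $o_p(\sqrt{\Delta T})$. No function of the option prices, quoted relative to the spot, attains a prescribed faster rate in all of these models. If $T=O(\sqrt\Delta)$, this remains true when returns are added to the data. If $T\asymp\sqrt\Delta$, options and returns together cannot guarantee a better rate for integrated volatility of volatility than $\Delta^{1/4}$, the rate known for returns alone. We also construct a model without jumps in which the Chong–Todorov test for infinite variation volatility jumps rejects with probability close to one along a subsequence. Their expansions and their test therefore need a condition beyond local boundedness.

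## 1. Introduction

Options that expire within days are now quoted throughout the trading session, and it is tempting to treat them as direct observations of volatility. Let $x$ be a log-price with spot variance $V$, and let $O_{t,T}(k)$ be the price at time $t$ of the out-of-the-money option with tenor $T$ and log-strike $k$. By Carr and Madan (2001), the normalized prices $e^{-x_t}O_{t,T}(x_t+k)$, $k\in\mathbb R$, determine

$$\mathcal L_{t,T}(u)=\mathbb E_t\big[e^{iu(x_{t+T}-x_t)/\sqrt T}\big],\tag{1.1}$$

where $\mathbb E_t$ is the risk-neutral conditional expectation. They therefore determine the variance estimator $-2u^{-2}\log|\mathcal L_{t,T}(u)|$ of Todorov (2019).

Chong and Todorov (2023), henceforth CT, expand the increments of (1.1) over a time step $\Delta\ll T$. They assume that $x$ is a deep Itô semimartingale with $N$ hidden layers: its coefficients are Itô semimartingales, so are theirs, and so on $N$ times. The coefficients need only be bounded up to each time in a localizing sequence. For price jumps of finite variation, Corollary 4.2 of CT states that a combination of two tenors recovers the increment of $V$ up to

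$$O_p(\sqrt{\Delta T})+O_p(T^{N/2})+o_p(\Delta/\sqrt T).\tag{1.2}$$

Their Corollary 4.3 replaces the first term by $o_p(\sqrt\Delta\,T)$ in a smaller class, which contains the models without jumps.

This paper asks whether more layers, more tenors or a better estimator can reduce the error further. Under local boundedness they cannot. For models with no jumps, bounded variance and $N=\infty$, we show that $o_p(\sqrt{\Delta T})$ is attainable for a typical increment, and that no prescribed faster rate is attainable from normalized short-dated option prices. For $T\asymp\sqrt\Delta$, the regime of the test in CT, we also show that options and returns together cannot guarantee a rate better than $\Delta^{1/4}$ for the quadratic variation of $V$. Returns alone give $\Delta^{1/4}$ (Vetter, 2015), whereas direct observation of $V$ would give $\Delta^{1/2}$.

These results touch three lines of work. First, the lower bounds we know of in this area come from observation errors (Todorov, 2019), discrete sampling (Hoffmann, 2002) or jumps (Jacod and Reiß, 2014; Liu, 2026). Liu shows that a hidden mean-reverting shift of the variance of size $h$ changes the volatility of volatility by $\sqrt h$, and we use the same device. There the shift is hidden from returns by price jumps. Here it must be hidden from exact option prices without any jumps. Second, the dynamics of an option surface must satisfy a drift condition (Schweizer and Wissel, 2008; Carmona and Nadtochiy, 2009). We prescribe dynamics that violate it and absorb the defect by a rare event, after which the price follows a model built by the method of Dupire (1994). Third, the effect on prices of an event that does not occur in the sample is known as the peso problem (Krasker, 1980). Our theorems measure this effect at high frequency.

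Options differ from returns in that they cannot be localized. If two models agree up to a stopping time, their returns agree up to that time, which is why one may assume bounded coefficients in return-based statistics (Jacod and Protter, 2012). Their option prices need not agree. We show that localizing at a time that occurs with probability $\pi$ costs exactly the order $\pi\sqrt{\Delta T}$, in the range of parameters given in Theorem 3.2.

CT reduce to bounded coefficients at the start of the proof of their Proposition 7.1. Our examples show that this step fails, and that their Corollaries 4.2 and 4.3 and Theorem 5.1 do not hold as stated. In particular, their test can detect infinite variation volatility jumps in a model with no jumps at all. The examples say nothing against expansions under global bounds, or under conditional moment bounds on the coefficients such as those of Chong and Todorov (2022).

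Section 2 describes the models and the data. Section 3 states the lower and upper bounds, and Section 4 treats the test. Sections 5 and 6 contain the proofs, apart from one lemma that is proved in the appendix.

## 2. Model and Assumptions

Time runs over $[0,2]$, which contains all expiry dates we use, and the assumptions of CT are understood on this interval. Under the risk-neutral measure $\mathbb Q$, let $W$ and $B$ be independent Brownian motions for a filtration $(\mathcal F_t)$, and let

$$dx_t=-\tfrac12V_t\,dt+\sqrt{V_t}\,dW_t,\qquad x_0=0,\qquad \tfrac12\le V_t\le4.\tag{2.1}$$

Interest rates and dividends are zero. In our examples the physical measure equals $\mathbb Q$.

### 2.1. Infinitely Deep Models

We call a model (2.1) *regular* if $V$ and $\sqrt V$ belong to a family $\mathcal A$ of continuous adapted processes with deterministic initial values, such that every $Y\in\mathcal A$ satisfies

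$$dY=Y^{(0)}dt+Y^{(1)}dW+Y^{(2)}dB\quad\text{for some }Y^{(0)},Y^{(1)},Y^{(2)}\in\mathcal A.$$

Such processes are locally bounded. Hence a regular model satisfies Assumptions 1 and 2 of CT for every $N$, with zero jump intensity. It also satisfies the hypotheses of their Corollary 4.3, their null hypothesis $H_0$, and the moment condition in their Assumption 3.

The following class measures the cost of one localization step. Let $\mathcal C(K,\pi)$ consist of the models (2.1), each with a stopping time $\tau\le2$, such that $\mathbb Q(\tau<2)\le\pi$ and, on $[0,\tau]$,

$$dV=\mu\,dt+dM,\qquad d\mu=\mu'dt+dM',\qquad|\mu|,|\mu'|\le K,$$

where $M$ and $M'$ are local martingales. For any $\pi>0$, every regular model belongs to $\mathcal C(K,\pi)$ for some $K$.

### 2.2. The Observations

Let $\Delta_n=1/n$ and $\Delta_i^nV=V_{i/n}-V_{(i-1)/n}$. At stage $n$ we observe, without error:

1. the normalized prices $e^{-x_t}O_{t,s}(x_t+k)$ for all $k\in\mathbb R$ and all $(t,s)$ in a given countable, possibly dense, subset of $[0,1]\times[T_n,\bar T_n]$;
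2. the log-prices $x_{i/n}$, $i=0,\dots,n$.

The data in item 1 are equivalent to the conditional laws of $x_{t+s}-x_t$ given $\mathcal F_t$. An estimator is any measurable function of the data.

**Assumption A.** We have $T_n\le\bar T_n\le1$, $\bar T_n\to0$ and $\Delta_n/T_n\to0$. Moreover, either $T_n=O(\sqrt{\Delta_n})$ or the estimators use item 1 only.

The variance estimators in Section 4 of CT use item 1 only.

## 3. The Main Theorems

Our main result is a lower bound for fixed models, which do not change with $n$. We write $[V]_1$ for the quadratic variation of $V$ on $[0,1]$.

**Theorem 3.1.** *Let Assumption A hold, let $\pi\in(0,1)$, and let $r_n\to0$ be positive. There is a family $(\mathbb Q_\nu)_{\nu\in[1,2]}$ of regular models with the following property. Let $\widehat D_n$ and $\widehat Q_n$ be any estimators. Let $I_n\in\{1,\dots,n\}$ be a known index, either deterministic or drawn independently of the model. Then for Lebesgue-almost every $\nu$,*

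$$\limsup_{n\to\infty}\ \mathbb Q_\nu\Big(|\widehat D_n-\Delta^n_{I_n}V|>r_n\sqrt{\Delta_nT_n}\Big)\ge1-\pi,\tag{3.1}$$

$$\limsup_{n\to\infty}\ \mathbb Q_\nu\Big(|\widehat Q_n-[V]_1|>r_n\sqrt{T_n}\Big)\ge1-\pi.\tag{3.2}$$

Under $\mathbb Q_\nu$, with probability at least $1-\pi$, the variance is simply $V_t=2+\tanh(\nu B_t)$ for all $t$. The difficulty comes entirely from the remaining event, which is priced but usually not seen.

By (3.1), the order $\sqrt{\Delta T}$ in (1.2) cannot be lowered. Suppose that $T_n=\Delta_n^\gamma$ with $0<\gamma<1/2$ and that $N$ is large. Then the remainder in Corollary 4.3 of CT is smaller than $\sqrt{\Delta_nT_n}$ by a power of $n$. So no function of the normalized short-dated option prices has the accuracy asserted there. For $T_n\asymp\sqrt{\Delta_n}$, (3.2) is the bound $\Delta_n^{1/4}$ announced in the Introduction.

For the matching upper bound, write $T=T_n$ and $\Delta=\Delta_n$, and split $[0,1]$ into blocks of $k=\lfloor T/\Delta\rfloor$ increments. In the block starting at $t_0$, use the expiries $e_1=t_0+2T$ and $e_2=t_0+3T$. With $s_l=e_l-t$, set

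$$\widehat V_t=\frac{s_2\bar V^1_t-s_1\bar V^2_t}{s_2-s_1},\qquad\bar V_t^l=-\frac2{s_l}\,\mathbb E_t[x_{e_l}-x_t].\tag{3.3}$$

This is the two-tenor extrapolation used by CT, applied to log contracts.

**Theorem 3.2.** *There are absolute constants $C,c,K_0>0$ such that the following hold.*

*(a) If $\Delta\le T\le1/3$, then for every model in $\mathcal C(K,\pi)$ and every $y>0$,*

$$\frac1n\sum_{i=1}^n\mathbb Q\Big(|\Delta_i^n\widehat V-\Delta_i^nV|>y,\ \tau>\tfrac in\Big)\le\frac{C(\pi+KT)\sqrt{\Delta T}}y .$$

*In particular, let $T_n\to0$ with $T_n\ge\Delta_n$, and let $I_n$ be independent of the model and uniform on $\{1,\dots,n\}$. Then $\Delta^n_{I_n}\widehat V-\Delta^n_{I_n}V=o_p(\sqrt{\Delta_nT_n})$ in every regular model.*

*(b) Suppose that $\pi$, $T$, $\Delta/T$ and $\pi T/\sqrt\Delta$ lie in $(0,c]$. Let $\widehat D_{n,i}$ be any estimators, which may use the log-prices and all tenors in $[T,1]$. Then some regular model in $\mathcal C(K_0,\pi)$ satisfies*

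$$\frac1n\sum_{i=1}^n\mathbb Q\Big(|\widehat D_{n,i}-\Delta_i^nV|>c\,\pi\sqrt{\Delta T},\ \tau>\tfrac in\Big)\ge\frac12.$$

Thus, under the conditions of (b), for fixed $K\ge K_0$ and $\pi\ge T$, the minimax error for a typical increment before $\tau$ is of exact order $\pi\sqrt{\Delta T}$. In this range the accuracy $o_p(\sqrt\Delta\,T)$ is uniformly attainable if and only if $\pi=o(\sqrt T)$.

**Remark 3.3.** The lower bounds carry over to every larger class of models, in particular to classes with jumps. We prove the upper bound only for continuous prices and only for a typical increment.

## 4. Application to the Test for Infinite Variation Volatility Jumps

We recall the statistic in Section 5 of CT, applied to the variance itself. Divide $[0,1]$ into blocks of $k_n$ increments, with right endpoints $\mathcal T_n=\{1-lk_n\Delta_n:0\le l<\lfloor n/k_n\rfloor\}$. CT require

$$T_n\asymp\sqrt{\Delta_n},\qquad k_n^2\Delta_n\to0,\qquad k_n^{2+\iota}\Delta_n\to\infty\ \text{ for all }\iota>0.\tag{4.1}$$

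In this section and in Section 6, $\widehat V$ denotes their estimator. In the block ending at $t$, it is $\widehat V_s=-2u^{-2}\log|\mathcal L_{s,t+T_n-s}(u)|$. The two-tenor version uses a second expiry $t+T_n'$, where $T'_n/T_n>1$ is constant, and extrapolates as in (3.3).

Within each block, let $\widehat L_1$ and $\widehat L_2$ be the empirical characteristic functions of the increments of $\widehat V/\sqrt{\Delta_n}$ over single steps and over disjoint pairs of steps. For $U>0$, the test statistic is

$$\mathcal R_n=\sqrt{\frac{k_n|\mathcal T_n|}{2\widehat{\mathrm{AVar}}}}\ \frac1{|\mathcal T_n|}\sum_{t\in\mathcal T_n}\mathcal S_t,\qquad\mathcal S_t=\frac1{U^2}\left(2\log\left|\frac{\widehat L_2(U)}{\widehat L_1(U)}\right|-\log\left|\frac{\widehat L_2(\sqrt2U)}{\widehat L_1(\sqrt2U)}\right|\right)+O(k_n^{-1}).$$

The $O(k_n^{-1})$ term is a bias correction. The quantity $\widehat{\mathrm{AVar}}$ averages, over the blocks, a plug-in variance estimate built from sample covariances at lags 0 and 1. Theorem 5.1 of CT states that $\mathcal R_n$ is asymptotically standard normal if the volatility jumps have finite variation.

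**Theorem 4.1.** *Assume (4.1), and fix $u,U>0$, $\pi\in(0,1)$ and a sign $\pm$. There is a regular model with nonvanishing volatility of volatility in which, for error-free options and for both versions of the statistic,*

$$\limsup_{n\to\infty}\mathbb Q\big(\pm\mathcal R_n>n^{1/6}\big)\ge1-\pi.$$

*This remains true if the values of $\mathcal L$ are changed by $O(n^{-2})$.*

The last sentence covers error-free quotes on a sufficiently fine and wide strike grid, which Assumption 3 of CT permits. So all hypotheses of their Theorem 5.1 are met.

**Remark 4.2.** For the sign $+$, the proof shows more. Along the subsequence, with probability at least $1-\pi-o(1)$, every increment of $\widehat V-V$ in the block ending at $t=1$ has exact order $\sqrt{\Delta_n}$. Hence (1.2) can fail at a fixed time.

## 5. Proofs for Section 3

In this section and the appendix, $C$ denotes absolute constants, and a dot denotes the derivative in the tenor $s$. Let $f=2+\tanh$. For a frequency $v\in\mathbb R$, put $\zeta=-\frac12(v^2+iv)$ and

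$$\Phi(s,z,a)=\mathbb E\exp\Big(\zeta\int_0^sf(z+\sqrt a\,B_r)\,dr\Big).$$

This is $\mathbb E e^{ivx_s}$ in the model with $V=f(z+\sqrt aB)$. By the Feynman–Kac formula,

$$\partial_s\Phi=\tfrac a2\,\partial_z^2\Phi+\zeta f(z)\Phi.\tag{5.1}$$

Fix $\epsilon>0$ and scales $h_1,h_2,\dots>0$ with $h_{j+1}\le h_j/4$, and let $h_0=\infty$. Set $\epsilon_j=4^{-j}\epsilon$ and $\kappa_j=\epsilon_j\sqrt{h_j}$. For $\nu\in[1,2]$, let $\nu_j$ be $\nu$ rounded down to the grid $1+\kappa_j\mathbb Z$, and let $\vartheta_j=\nu/\nu_j-1\in[0,\kappa_j)$. Define $X=\nu B$ and

$$dR^j=\nu_j\,dB-\frac{\nu_j}{\nu h_j}R^jdt,\qquad R^j_0=0,$$

$$Y^j=X-\vartheta_jR^j,\qquad Z^j=Y^j+\kappa_j\sqrt{h_j+(R^j)^2},\qquad a_j=\nu_j^2+\epsilon_j.$$

Direct computation gives

$$dY^j=\nu_j\,dB+\frac{\nu-\nu_j}{\nu h_j}R^jdt,\qquad dR^j=dY^j-\frac{R^j}{h_j}dt,\qquad\mathbb E(R_t^j)^2\le2h_j.\tag{5.2}$$

In particular, $R^j$ and $Z^j$ are functionals of $Y^j$ that do not involve $\nu$.

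**Proposition 5.1.** *If $\epsilon$ and $h_1$ are below an absolute constant, then for each $\nu\in[1,2]$ there are a regular model and a stopping time $\tau\le2$ such that $\mathbb Q(\tau<2)\le C\epsilon$ and $V=f(\nu B)$ on $[0,\tau]$. Moreover, for all $j\ge1$, $t\le1$ and $s\in[h_j,h_{j-1}/2]\cap(0,1]$,*

$$\mathbb E_t\big[e^{iv(x_{t+s}-x_t)}\big]=\Phi(s,Z^j_t,a_j)\quad\text{on }\{\tau>t\},\ \text{ for all }v.\tag{5.3}$$

The proof needs a description of the surfaces that can be produced after $\tau$. A *correction* is a quadruple $q=(q_0,q_1,q_2,q_3)$ of smooth real functions of $s\in(0,2]$. It acts on $\Phi$ through

$$\mathcal D_q=sq_0\zeta+q_1\partial_z+q_2\partial_z^2+s^{-1}q_3\partial_a .$$

We say that $q$ has *size* $\delta$ if $q_0,q_2,q_3\ge0$ and

$$|q_l|+|s\dot q_l|\le\delta\ \ (0\le l\le3),\qquad|s\dot q_l|\le\sqrt{\delta q_l}\ \ (l=2,3),\qquad q_1\ge-\sqrt{\delta q_2}.\tag{5.4}$$

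Sizes scale with positive constants and, by the Cauchy–Schwarz inequality, add under sums. Call $g$ a *cutoff* if $0\le g\le C$ and $|s\dot g|\le C\sqrt g$. If $q$ has size $\delta$ on the support of a cutoff $g$, then $gq$ has size $C\delta$.

**Lemma 5.2.** *There is an absolute $\delta_0>0$ with the following property. Let $z(s)\in\mathbb R$ and $a(s)\in[1,5]$ be smooth on $[0,2]$, with*

$$|s\dot z|+|s\dot a|(1+|z|)\le\delta_0,\tag{5.5}$$

*and let $q$ have size $\delta_0$. Suppose that $z$ and $a$ are constant and $q=0$ on $[0,s_0]$, where $s_0>0$. Then there is a regular model with $V_s=f(z(0)+\sqrt{a(0)}B_s)$ for $s\le s_0$ and*

$$\mathbb E e^{ivx_s}=(\Phi+\mathcal D_q\Phi)(s,z(s),a(s))\quad\text{for all }s\in(0,2]\text{ and }v\in\mathbb R.$$

The appendix gives an explicit construction, which is measurable in $(z,a,q)$.

*Proof of Proposition 5.1.* **Step 1: the prescribed surface.** Let $\eta^j=Z^j-X=\kappa_j\sqrt{h_j+(R^j)^2}-\vartheta_jR^j$, and write $d\eta^j=\alpha^jdt+\beta^jdB$. With $\Lambda^j=(1+(R^j)^2/h_j)^{1/2}$, Itô's formula and (5.2) give

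$$0\le\eta^j\le2\epsilon_jh_j\Lambda^j,\qquad|\alpha^j|\le4\epsilon_j\Lambda^j,\qquad|\beta^j|\le4\kappa_j,\qquad\mathbb E(\Lambda^j_t)^2\le3.\tag{5.6}$$

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Put $\psi(y)=y\chi'(y)$ and $\omega_j(s)=\chi(s/h_j)-\chi(s/h_{j-1})$. The $\omega_j$ form a partition of unity on $(0,\infty)$, and $\omega_j=1$ on $[h_j,h_{j-1}/2]$. Every nonnegative $g\in C^2(\mathbb R)$ satisfies $(g')^2\le2\|g''\|_\infty g$. Applying this to $\chi$, $1-\chi$ and $\psi$ shows that $\omega_j(2s)$ and $\psi(s/h)$ are cutoffs, uniformly in $j$ and $h>0$.

Define $\eta_t(s)=\sum_j\omega_j(s)\eta^j_t$, and define $\alpha_t(s)$, $\beta_t(s)$ and $a(s)$ in the same way. Set

$$z_t(s)=X_t+\eta_t(s),\qquad\varphi_t(s)=\Phi(s,z_t(s),a(s)),\qquad\varphi_t(0)=1.$$

It suffices to make $\varphi_t(s)$ the conditional characteristic function before $\tau$. By Itô's formula and (5.1), for a fixed expiry $e$ the process $\varphi_t(e-t)$, $t<e$, has drift

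$$-\zeta f(X_t)\varphi_t-\mathcal D_{q_t}\Phi,\qquad q_t=\Big(\frac{f(z_t)-f(X_t)}s,\ \ \dot\eta_t-\alpha_t,\ \ \frac{a-(\nu+\beta_t)^2}2,\ \ s\dot a\Big).\tag{5.7}$$

Here $s=e-t$, and $\Phi$ and its derivatives are evaluated at $(s,z_t(s),a(s))$. The term $\mathcal D_{q_t}\Phi$ is the defect in the drift condition.

**Step 2: the size of the defect.** The support of $\omega_j(2s)$ lies in $[h_j/4,h_{j-1}/2]$. On this interval, $\omega_j=\chi(s/h_j)=1-\omega_{j+1}$. Put $\Gamma^j=(\Lambda^j)^2+(\Lambda^{j+1})^2$. The components of $q_t$ have the following properties there.

- Since $0<f'\le1$, (5.6) gives $q_0\ge0$ and $|q_l|+|s\dot q_l|\le C\epsilon_j(\Gamma_t^j)^{1/2}$ for $l=0,1$.
- We have $0\le\nu^2-\nu_j^2\le4\kappa_j$ and $\kappa_j\le\epsilon_j\sqrt{h_1}$. So for small $h_1$, both $a-\nu^2$ and $2q_2$ lie in $[\epsilon_j/8,2\epsilon_j]$, and $|s\dot q_2|\le C\epsilon_j$.
- We have $q_3=(a_j-a_{j+1})\psi(s/h_j)$ with $0\le a_j-a_{j+1}\le\epsilon_j$.

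The first two facts give $q_1^2\le C\epsilon_j\Gamma_t^jq_2$. Hence

$$\omega_j(2s)\,q_t\ \text{ has size }\ C\epsilon_j\Gamma^j_t.\tag{5.8}$$

**Step 3: a random delay.** The curves $z_t$ and $a$ are not constant near $s=0$, so Lemma 5.2 does not apply to them. We represent $\varphi_t$ as a mixture of surfaces to which it does apply. Consider the distribution function

$$\Pi(\theta)=\tfrac12\theta^{1/4}+\tfrac12\sum_{j\ge1}2^{-j}\min(1,4\theta/h_j),\qquad0<\theta\le1.$$

Its density $p$ satisfies $\theta p(\theta)\ge\theta^{1/4}/8$, and $\Pi_j:=\Pi(h_j/4)\ge2^{-j-1}$. Put

$$z_t^\theta(s)=X_t+\chi(s/\theta)\eta_t(s),\qquad a^\theta(s)=\nu^2+\chi(s/\theta)(a(s)-\nu^2).$$

These curves are constant for $s\le\theta/2$ and equal $z_t$ and $a$ for $s\ge\theta$. Integration by parts in $\theta$ gives

$$\varphi_t(s)=\int_0^1(\Phi+\mathcal D_{\tilde q^\theta_t}\Phi)(s,z_t^\theta(s),a^\theta(s))\,p(\theta)\,d\theta,\tag{5.9}$$

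where

$$\tilde q_t^\theta=\frac{1-\Pi(\theta)}{\theta p(\theta)}\,\psi(s/\theta)\,\big(0,\ \eta_t,\ 0,\ s(a-\nu^2)\big).$$

Let $\tau_0=\inf\{t:|B_t|\ge\epsilon^{-1/2}\}$ and $t\le\tau_0$. Since $|R^j_t|\le4\sup_{r\le t}|B_r|$, we have $\eta^j_t\le C\sqrt{\epsilon h_j}$. Together with Step 2, this yields

$$\eta_t\ge0,\qquad\eta_t+|s\dot\eta_t|\le C\sqrt{\epsilon s},\qquad|s\dot a|\le C(a-\nu^2)\le C\epsilon.$$

So $\tilde q^\theta_t$ has size $C\theta^{-1/4}\sqrt{\epsilon\theta}\le C\sqrt\epsilon$. As $|z^\theta_t|\le C\epsilon^{-1/2}$, the left side of (5.5) for $(z_t^\theta,a^\theta)$ is also at most $C\sqrt\epsilon$.

For a constant $M_0$, define

$$\lambda_t=M_0\sum_j\frac{\epsilon_j\Gamma^j_t}{\Pi_j},\qquad\hat q^\theta_t=\frac1{\lambda_t}\sum_{j:\,\theta\le h_j/4}\frac{\omega_j(2s)\,q_t}{\Pi_j}.$$

Then $\mathbb E\lambda_t\le12M_0\epsilon$. By (5.8), $\hat q_t^\theta$ has size $C/M_0$. It vanishes for $s\le\theta$, so $(z_t^\theta,a^\theta)=(z_t,a)$ on its support. Since $\sum_j\omega_j(2s)=1$,

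$$\int_0^1(\mathcal D_{\hat q_t^\theta}\Phi)(s,z^\theta_t(s),a^\theta(s))\,p(\theta)\,d\theta=\lambda_t^{-1}(\mathcal D_{q_t}\Phi)(s,z_t(s),a(s)).\tag{5.10}$$

Fix $M_0$ large and then $\epsilon$ small. Lemma 5.2 then applies to $(z_t^\theta,a^\theta)$ with $s_0=\theta/2$ and with either correction, $\tilde q^\theta_t$ or $\tilde q_t^\theta+\hat q_t^\theta$.

**Step 4: the model.** Let $\mathcal E$ be standard exponential and let $\theta$ have density $p$, independently of each other and of $(W,B)$. Set

$$\tau_1=\inf\Big\{t:\int_0^t\lambda_r\,dr\ge\mathcal E\Big\},\qquad\tau=\tau_0\wedge\tau_1\wedge2.$$

By Doob's and Markov's inequalities, $\mathbb Q(\tau<2)\le2\epsilon+24M_0\epsilon$. Let the filtration be generated by $W$, $B$ and $\theta\mathbf 1_{\{\tau\le t\}}$. Then $W$ and $B$ remain Brownian motions.

Up to $\tau$, put $V=f(X)$. After $\tau$, run the model of Lemma 5.2, driven by the increments of $(W,B)$, with curves $(z^\theta_\tau,a^\theta)$ and correction $\tilde q^\theta_\tau+\hat q_\tau^\theta\mathbf 1_{\{\tau_1<\tau_0\}}$. Then $V=f(X)$ until time $\tau+\theta/2$. So the coefficients in all layers join continuously, and the model is regular.

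**Step 5: the option prices.** Condition on the path up to $\tau$ and average over $\theta$. By (5.9) and (5.10), the characteristic function of $x_{\tau+s}-x_\tau$ is $\varphi_\tau(s)$ if $\tau=\tau_0$. If $\tau=\tau_1$, it is $\bar\varphi_\tau(s)$, where $\bar\varphi_t=\varphi_t+\lambda_t^{-1}\mathcal D_{q_t}\Phi$. Both are bounded by 1 in modulus.

Fix $t<e\le2$. Put $\mathcal K_r=\exp\int_t^r(\zeta f(X_{r'})-\lambda_{r'})\,dr'$ and

$$\mathcal N_r=\mathcal K_r\,\varphi_r(e-r)+\int_t^r\mathcal K_{r'}\lambda_{r'}\,\bar\varphi_{r'}(e-r')\,dr'.$$

Given $B$, the time $\tau_1$ has hazard rate $\lambda$, and the increments of $x$ before $\tau$ are Gaussian. Therefore, on $\{\tau>t\}$,

$$\mathbb E_t\big[e^{iv(x_e-x_t)}\big]=\mathbb E\big[\mathcal N_{e\wedge\tau_0}\,\big|\,B_r,\ r\le t\big].$$

By (5.7), $\mathcal N$ has zero drift. Up to $\tau_0$ it is bounded by 2. It is continuous at $e$ because $|\varphi_r(s)-1|\le3|\zeta|s$. So the conditional expectation equals $\mathcal N_t=\varphi_t(e-t)$, which proves (5.3). ∎

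We next turn (5.3) into a statistical bound. Let $\mathbb Q_\nu$ denote the model of Proposition 5.1.

**Lemma 5.3.** *For each $\gamma>0$ there is $c_\gamma>0$ with the following property. Let $T=h_j$, suppose that $T$ and $\Delta/T$ are at most $c_\gamma$, and let all observed tenors lie in $[h_j,h_{j-1}/2]\cap(0,1]$. Then for every estimator $\widehat D$, every $i$ and every $\varrho>0$,*

$$\int_1^2\mathbb Q_\nu\Big(|\widehat D-\Delta_i^nV|\le\varrho\,\epsilon_j\sqrt{\Delta T},\ \tau>1\Big)d\nu\le C\epsilon_j\Big(1+\frac T{\sqrt\Delta}\Big)+\gamma+\frac{8\varrho}{c_\gamma}.\tag{5.11}$$

*The same bound holds with $|\widehat Q-[V]_1|\le\varrho\,\epsilon_j\sqrt T$ in the event. The term $T/\sqrt\Delta$ can be dropped if the log-prices are not used.*

*Proof.* We omit the index $j$ from $Y$, $R$, $\vartheta$ and $\kappa$. Fix a cell $[\nu_j,\nu_j+\kappa)\cap[1,2]$. Let $x^0$ be the log-price whose variance is $f(X)=f(Y+\vartheta R)$ on all of $[0,1]$, and let $P_\nu$ be the law of $(Y,(x^0_{i/n})_{i\le n})$. On $\{\tau>1\}$, (5.3) shows that the data are a function of this pair. The function is the same for all $\nu$ in the cell.

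We compare $P_\nu$ with $P_{\nu_j}$. By (5.2) and Girsanov's theorem, the laws of $Y$ have relative entropy at most $\kappa^2/T=\epsilon_j^2$. Given $Y$, the increments of $x^0$ are independent with laws $N(-\sigma_i^2/2,\sigma_i^2)$, where $\sigma_i^2=\int_{(i-1)/n}^{i/n}f(Y+\vartheta R)\,dt\in[\Delta,3\Delta]$. They add at most

$$C\kappa^2\Delta^{-1}\,\mathbb E\int_0^1R_t^2\,dt\le C\epsilon_j^2T^2/\Delta$$

to the relative entropy. By Pinsker's inequality, replacing $P_\nu$ by $P_{\nu_j}$ costs at most the first term in (5.11).

Under $P_{\nu_j}$, the process $Y/\nu_j$ is a Brownian motion. As functionals of $Y$, the two targets are

$$D(\vartheta)=\Delta_i^nf(Y+\vartheta R),\qquad Q(\vartheta)=\nu_j^2(1+\vartheta)^2\int_0^1f'(Y+\vartheta R)^2dt.$$

We have $D'(\vartheta)=\Delta^n_i\big(Rf'(Y+\vartheta R)\big)$. From (5.2) and the boundedness of $f'$ and $f''$,

$$\mathbb E\sup_{0\le\vartheta\le\kappa}\big|D'(\vartheta)-f'(Y_{(i-1)/n})\Delta_i^nY\big|\le C\sqrt\Delta\,\big(\sqrt T+\sqrt{\Delta/T}\big),$$

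$$Q'(\vartheta)\ge2\int_0^1f'(Y)^2dt-C\int_0^1|R|\,dt.$$

The variables $f'(Y_{(i-1)/n})|\Delta_i^nY|/\sqrt\Delta$ and $\int_0^1f'(Y)^2dt$ are bounded away from zero in probability, uniformly in $i$, $n$ and $\nu_j$. So for small $c_\gamma$, with probability at least $1-\gamma$, we have $|D'|\ge c_\gamma\sqrt\Delta$ and $Q'\ge c_\gamma$ on $[0,\kappa]$.

On this event, whatever the value of $\widehat D$, the set of $\nu=\nu_j(1+\vartheta)$ in the cell with $|\widehat D-D(\vartheta)|\le\varrho\kappa\sqrt\Delta$ has measure at most $4\varrho\kappa/c_\gamma$. The same holds for $|\widehat Q-Q(\vartheta)|\le\varrho\kappa$. Apply Fubini's theorem and sum over the at most $2/\kappa$ cells. ∎

*Proof of Theorem 3.1.* Choose $\epsilon$ so that $\mathbb Q_\nu(\tau<2)\le\pi$. Choose $n_1<n_2<\cdots$ so sparse that the scales $h_j=T_{n_j}$ are admissible, $\bar T_{n_j}\le h_{j-1}/2$, and $r_{n_j}\le\epsilon_j/j$. Apply (5.11) with $n=n_j$ and $\varrho=1/j$, and average over $I_{n_j}$. By Assumption A, and since $\gamma$ is arbitrary, the integral tends to zero as $j\to\infty$. By Fatou's lemma, the integrand has lower limit zero for almost every $\nu$. This gives (3.1), and (3.2) follows in the same way. ∎

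*Proof of Theorem 3.2.* (b) Take $h_j=4^{1-j}T$, and let $\epsilon$ be a small multiple of $\pi$. Before $\tau$ we have $V=f(\nu B)$, so all $\mathbb Q_\nu$ lie in $\mathcal C(K_0,\pi)$. Apply (5.11) with $j=1$, $\gamma=1/12$ and $\varrho=c_\gamma/96$. For small $c$, its right side is at most $1/4$. Average over $i$ and choose a $\nu$ at which the averaged integrand is at most $1/4$. Since $\mathbb Q_\nu(\tau>1)\ge3/4$, the claim follows.

(a) Fix a block with left endpoint $t_0$. By (2.1), $\widehat V_t=\sum_{l=1}^2w_l(t)\,\mathbb E_t\int_t^{e_l}V_r\,dr$, with weights that satisfy

$$\sum_lw_ls_l=1,\qquad\sum_lw_ls_l^2=0,\qquad|w_l|\le C/T,\qquad|w_l'|\le C/T^2.$$

Let $\widetilde V_t=V_{t\wedge\tau}+\mu_\tau(t-\tau)_+$. Stopped at $\tau$, the local martingales $M$ and $M'$ are bounded. Hence for $t<\tau$,

$$\mathbb E_t\int_t^{e_l}\widetilde V_r\,dr=s_lV_t+\frac{s_l^2}2\mu_t+\mathbb E_t\int_t^{e_l}\frac{(e_l-r)^2}2\mu'_r\mathbf 1_{\{r\le\tau\}}dr.$$

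Put

$$g^l_r=\Big(\tfrac12(e_l-r)^2\mu'_r\mathbf 1_{\{r\le\tau\}}+V_r-\widetilde V_r\Big)\mathbf 1_{\{\tau>t_0\}},\qquad N^l_t=\mathbb E_t\int_{t_0}^{e_l}g_r^l\,dr.$$

For $t<\tau$ in the block, it follows that

$$\widehat V_t-V_t=\sum_lw_l(t)\Big(N^l_t-\int_{t_0}^tg^l_r\,dr\Big).\tag{5.12}$$

Before $\tau$ we have $|g^l|\le CKT^2$, and after $\tau$ we have $|g^l|\le4+3KT$. So the martingale $N^l$ has $L^1$-norm at most $CTm(t_0)$, where

$$m(t_0)=KT^2+(1+KT)\,\mathbb Q(t_0<\tau<t_0+3T).$$

Let $\Xi$ be the Euclidean norm of the errors $\Delta^n_i(\widehat V-V)\mathbf 1_{\{\tau>i/n\}}$ in the block. By (5.12),

$$\Xi\le\frac CT\sum_l\Big[\Big(\sum_i(\Delta_i^nN^l)^2\Big)^{1/2}+\max_i|N^l_{i/n}|\Big]+CKT^2.$$

The square function and the maximum of a martingale each exceed $y$ with probability at most $C/y$ times its $L^1$-norm, by Burkholder (1966) and Doob's inequality. Hence $\mathbb Q(\Xi>y)\le Cm(t_0)/y$.

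If $d$ of the errors exceed $y$ in absolute value, then $\Xi>y\sqrt d$. The expected number of such errors is therefore at most

$$\sum_{d=1}^k\frac{Cm(t_0)}{y\sqrt d}\le\frac{Cm(t_0)\sqrt{T/\Delta}}y.$$

The intervals $(t_0,t_0+3T)$ have bounded overlap, so $\sum_{t_0}m(t_0)\le C(\pi+KT)$. Summing over the blocks and dividing by $n$ proves the inequality.

In a regular model, it follows that the error at $I_n$ exceeds $y\sqrt{\Delta_nT_n}$ with probability at most $\pi+C\pi/y+o(1)$. Since $\pi$ is arbitrary, the error is $o_p(\sqrt{\Delta_nT_n})$. ∎

## 6. Proof of Theorem 4.1

Constants may now depend on the fixed parameters. We omit the index $n$, and we put $T'=2T$ if only one tenor is used. By (4.1), $k=n^{1/2-o(1)}$ and $k\Delta=o(T)$.

**Step 1: the model.** Let $f_0$ be smooth with values in $[1,3]$, with $f_0'>0$, and with $f_0(y)=2+\rho y$ for $|y|\le1/(2\rho)$. Choose $\rho>0$ so small that $\Omega_0=\{\sup_{t\le1}|B_t|\le1/(4\rho)\}$ has probability at least $1-\pi$. Let $g$ be smooth with values in $[0,1]$, support in $[\frac12,1]$ and integral $\bar g>0$. Let $\varsigma$ be a symmetric random variable with $|\varsigma|\le1$, to be chosen in Step 3.

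We use a sparse sequence $n_1<n_2<\cdots$ with $n_1$ large. At stage $n=n_j$, put $m=\lfloor n^{1/5}\rfloor$ and $\bar p=n^{-2/9}$, and let $\ell\in[3T',4T']$ be a multiple of $k\Delta$. Call the blocks ending at $1,1-\ell,\dots,1-(m-1)\ell$ *marked*. For each marked endpoint $t'$, construct the following objects, independently across stages and blocks and independently of $(W,B)$.

- A martingale $P$ starts at $\bar p$. At the right end of each increment in the block, it moves by $\sqrt\Delta$ times a fresh copy of $\varsigma$. It is stopped once $|P-\bar p|\ge\bar p/2$, so it stays in $[0,2\bar p]$.
- At time $t'+T/4$, a Bernoulli variable $\xi$ with success probability $P_{t'}$ is revealed.
- The bump $t\mapsto\xi\,g((t-t')/T)$ is added to the variance.

Let $J$ be the sum of all bumps, and put $V=f_0(B)+J$. We choose the $n_j$ so that $\sum_{l>j}n_l^{-1/45}\le n_j^{-3}$, and so that $m\ell$ at stage $j+1$ is less than $T_{n_j}/4$.

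The bumps of one stage lie at distance between $T/2$ and $m\ell$ from time 1. So all bumps have disjoint supports, and $1\le V\le4$. The expected number of bumps that occur at stage $j$ is $m\bar p\le n_j^{-1/45}$. Hence only finitely many occur, and $J$ is adapted with $C^\infty$ paths. The smooth functions of $B$, $J$ and the derivatives of $J$ form a family $\mathcal A$, so the model is regular.

**Step 2: the increments of $\widehat V$.** Fix $n=n_j$, a sampling time $s$ and the expiry $e$ of its block, and put $r=e-s$. Then $\mathcal L_{s,r}(u)=\mathbb E_s\exp(\zeta\int_s^eV)$, where $\zeta$ is taken at $v=u/\sqrt r$. This quantity is bounded away from zero.

With probability tending to one, the following three events occur.

- No bump of stage $j$ occurs.
- No martingale of stage $j$ is stopped. This follows from Hoeffding's maximal inequality, since $\bar p^2/(k\Delta)\ge n^{1/18}$.
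- The conditional probability that a bump of a later stage occurs stays below $n^{-2}$. This follows from Doob's inequality.

We work on these events and on $\Omega_0$. Later stages change $\mathcal L$ by $O(n^{-2})$. Up to this error, $\mathcal L$ factorizes by independence, and $\widehat V_s$ is the sum of three terms.

The first term comes from $f_0(B)$. Up to $O(e^{-c/T})$, its factor is the Gaussian expression $\exp(\zeta rf_0(B_s)+\zeta^2\rho^2r^3/6)$. It contributes $2+\rho B_s-\rho^2(u^2r-r^2)/12$, whose increments are $\rho\Delta_i^nB+O(\Delta)$.

The second term comes from the bumps of earlier stages. Those that meet $[s,e]$ have been revealed by time $s$, so they contribute their average over $[s,e]$. Its increments are at most $\Delta\sup|J'|=O_p(\Delta)$.

The third term comes from stage $j$. For each block, at most one possible bump of this stage meets $[s,e]$. It contributes

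$$-\frac2{u^2}\log\Big|1+\mathbb E_s[\xi]\,\big(e^{\Psi_s}-1\big)\Big|,\qquad\Psi_s=\zeta\int_s^eg\Big(\frac{t-t'}T\Big)dt.$$

Here $\mathbb E_s[\xi]\le2\bar p$, $|\Psi_s|\le C$ and $|\partial_s\Psi_s|\le C/T$. The variation of $\Psi$ thus contributes $O(\bar p\Delta/T)=O(\bar p\sqrt\Delta)$ to each increment. Outside its marked block, $\mathbb E_s[\xi]$ changes only when $\xi$ is revealed. Inside it, $\mathbb E_s[\xi]=P_s$ and $\Psi_s\to-y$ uniformly, where $y=u^2\bar g/2$.

With the standard normal variables $G_i=\Delta_i^nB/\sqrt\Delta$ and $c_0=2u^{-2}(1-e^{-y})$, we obtain, uniformly in $i$,

$$\frac{\Delta^n_i\widehat V}{\sqrt\Delta}=\begin{cases}\rho G_i+c_0\varsigma_i+o_p(1)&\text{in the }m\text{ marked blocks},\\\rho G_i+O_p(\bar p)&\text{in }O(mT/(k\Delta))=mn^{o(1)}\text{ nearby blocks},\\\rho G_i+O_p(\sqrt\Delta)&\text{in all other blocks}.\end{cases}\tag{6.1}$$

The second line may fail for one increment per block.

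For two tenors, the extrapolation weights are bounded, sum to one and have derivatives $O(1/T)$. The first two terms differ by $O_p(T)$ between the tenors, and the third is $O(\bar p)$. So (6.1) holds again, now with

$$c_0=\frac2{u^2}\,\frac{T'(1-e^{-y})-T(1-e^{-yT/T'})}{T'-T}>0.$$

Further errors of size $O(n^{-2})$ in $\mathcal L$ do not affect (6.1).

**Step 3: the statistic.** First omit the error terms in (6.1). By Hoeffding's inequality, with probability tending to one, all the empirical characteristic functions are within $k^{-1/2}\log n$ of their means.

In the unmarked blocks the increments are Gaussian, and $\mathcal S_t$ evaluated at the means is $O(k^{-1})$. By Taylor's formula, $\mathcal S_t$ is a centered linear term of variance $O(k^{-1})$, plus $O(k^{-1}\log^2n)$. The linear terms are independent across blocks. So the unmarked blocks contribute $O_p(n^{-1/2+o(1)})$ to the average of the $\mathcal S_t$.

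Restoring the error terms changes this contribution by $O_p(\sqrt\Delta+mn^{o(1)}\bar p/|\mathcal T_n|)$. Both quantities are of smaller order than $m/|\mathcal T_n|=n^{-3/10-o(1)}$.

Let $\phi$ be the characteristic function of $\varsigma$. In the marked blocks, $\mathcal S_t$ converges uniformly in probability to

$$D=U^{-2}\big(2\log\phi(c_0U)-\log\phi(\sqrt2c_0U)\big).$$

Take $\varsigma=b\varsigma^0$, where $b>0$ is small and $\varsigma^0$ has fourth cumulant $\mathrm{cum}_4$. Then

$$D=-\tfrac1{12}\,\mathrm{cum}_4\,b^4c_0^4U^2+O(b^6).$$

If $\varsigma^0$ is uniform on $\{-1,1\}$, then $D>0$. If $\varsigma^0$ takes the values $\pm1$ with probability $1/10$ each and is zero otherwise, then $D<0$. One value of $b$ serves for both versions of the statistic.

Finally, the block terms of $\widehat{\mathrm{AVar}}$ are bounded, because the empirical characteristic functions stay away from zero. By (6.1) and the law of large numbers, $\widehat{\mathrm{AVar}}$ converges in probability to the variance of a nonconstant trigonometric polynomial in $(G_1,G_2)$, which is positive. Hence on $\Omega_0$, along the sequence $n_j$,

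$$\mathcal R_n=(c_1D+o_p(1))\,\frac{m\sqrt n}{|\mathcal T_n|}$$

for some $c_1>0$. Since $m\sqrt n/|\mathcal T_n|=n^{1/5-o(1)}$, the theorem follows. Remark 4.2 follows from the first line of (6.1), because $\Delta_i^nV=\rho\Delta_i^nB+O_p(\Delta)$ on $\Omega_0$. ∎

## Appendix: Proof of Lemma 5.2

Write $\delta=\delta_0$. For $r\le s$, define

$$y_{r,s}=z(s)+\sqrt{a(s)}\,B_r,\qquad\Theta=\int_0^sf(y_{r,s})\,dr,\qquad A_l(r)=\int_r^sf^{(l)}(y_{r',s})\,dr'\quad(l=1,2).$$

Let $A_l=A_l(0)$, and let $\langle\cdot\rangle$ denote the average over $r\in[0,s]$, so that $\langle A_1^2\rangle=s^{-1}\int_0^sA_1(r)^2dr$. Differentiating under the expectation gives

$$\partial_z\Phi=\mathbb E[\zeta A_1e^{\zeta\Theta}],\qquad\partial_z^2\Phi=\mathbb E[(\zeta A_2+\zeta^2A_1^2)e^{\zeta\Theta}].$$

Gaussian integration by parts gives

$$\partial_a\Phi=\frac1{2\sqrt a}\,\mathbb E\Big[\zeta e^{\zeta\Theta}\int_0^sf'(y_{r,s})B_r\,dr\Big]=\frac s2\,\mathbb E\big[(\zeta\langle A_2\rangle+\zeta^2\langle A_1^2\rangle)e^{\zeta\Theta}\big].$$

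Therefore

$$\Phi+\mathcal D_q\Phi=\mathbb E\big[(1+H_1\zeta+H_2\zeta^2)e^{\zeta\Theta}\big],\tag{A.1}$$

where

$$H_1=sq_0+q_1A_1+q_2A_2+\tfrac12q_3\langle A_2\rangle,\qquad H_2=q_2A_1^2+\tfrac12q_3\langle A_1^2\rangle.$$

As processes in $s$, the quantities $\Theta$, $H_1$ and $H_2$ are adapted to $B$ and continuously differentiable. We will realize the expression inside the expectation in (A.1) for each path of $B$.

**Bounds.** Since $1<f<3$, $0<f'\le1$ and $|f''|\le2f'$,

$$s\le\Theta\le3s,\qquad0\le A_1(r)\le s,\qquad|A_2(r)|\le2A_1(r).$$

Next, $\partial_sy_{r,s}=\dot z+\frac{\dot a}{2a}(y_{r,s}-z)$, which by (5.5) is at most $\delta(1+|y_{r,s}|)/s$ in absolute value. The functions $(1+|y|)f^{(l)}(y)$ are bounded for $l\ge1$. Hence

$$|\dot\Theta-f(y_{s,s})|\le C\delta,\qquad|\dot A_l(r)|\le C.$$

With (5.4), these bounds give

$$|H_1|\le C\delta s,\qquad0\le H_2\le C\delta s^2,\qquad|\dot H_1|\le C\delta.\tag{A.2}$$

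They also give

$$H_1\ge-\sqrt{\delta q_2}\,A_1-2q_2A_1-q_3\langle A_1\rangle\ge-C\sqrt{\delta H_2}\tag{A.3}$$

and

$$|\dot H_2|\le(|s\dot q_2|+Cq_2)A_1+(|s\dot q_3|+Cq_3)\langle A_1^2\rangle^{1/2}\le C\sqrt{\delta H_2}.\tag{A.4}$$

**Positivity.** Let $G_\Theta$ be the density of $N(-\Theta/2,\Theta)$, and let $L=\frac12(\partial_x^2+\partial_x)$. Then $\partial_\Theta G_\Theta=LG_\Theta$, and

$$m_s=(1+H_1L+H_2L^2)G_\Theta$$

has Fourier transform $(1+H_1\zeta+H_2\zeta^2)e^{\zeta\Theta}$. Put $b_l=H_l/\Theta^l$ and $w=\frac{x^2}{2\Theta}-\frac12-\frac\Theta8$. Since $\Theta\le6$, we have $w\ge-5/4$. Differentiating in $\Theta$ gives $\Theta LG_\Theta=wG_\Theta$ and

$$m_s=\mathcal P\,G_\Theta,\qquad\mathcal P=1+b_1w+b_2\big(w^2-2w-\tfrac12-\tfrac\Theta4\big).$$

For $w\le0$, (A.2) gives $b_1w\ge-C\delta$. For $w\ge0$, (A.3) gives $b_1w\ge-C\sqrt{\delta b_2}\,w\ge-\frac14b_2w^2-C\delta$. The last term of $\mathcal P$ is at least $\frac34b_2w^2-6b_2$, and $b_2\le C\delta$. So for small $\delta$,

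$$\mathcal P\ge\tfrac12(1+b_2w^2).\tag{A.5}$$

Thus $m_s$ is a probability density.

**The variance.** Differentiating in $s$ gives

$$\partial_sm_s=L\big(\dot\Theta\,m_s+(\dot H_1+\dot H_2L)G_\Theta\big)=L(\Sigma\,m_s),\qquad\Sigma(s,x)=\dot\Theta+\frac{\dot H_1+\dot H_2w/\Theta}{\mathcal P}.\tag{A.6}$$

By (A.4) and (A.5), $|\dot H_2w/\Theta|\le C\sqrt{\delta b_2}\,|w|\le C\sqrt\delta\,\mathcal P$. Hence $|\Sigma-f(y_{s,s})|\le C\sqrt\delta$, and $\frac12\le\Sigma\le4$ for small $\delta$.

Define $x$ by (2.1) with $V_s=\Sigma(s,x_s)$. Given $B$, the coefficients of this equation are bounded and locally Lipschitz in $x$, so it has a unique solution. Its Fokker–Planck equation is (A.6), and $m_s$ converges weakly to the point mass at 0 as $s\downarrow0$. For bounded coefficients, every weakly continuous solution of a Fokker–Planck equation in probability measures is the family of marginals of a solution of the martingale problem (Figalli, 2008, Theorem 2.6). By uniqueness, $x_s$ has density $m_s$ given $B$. The formula for $\mathbb E e^{ivx_s}$ now follows from (A.1).

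**Regularity.** For $s\le s_0$ we have $H_1=H_2=0$ and $V_s=f(z(0)+\sqrt{a(0)}B_s)$. For $s\ge s_0/2$, both $V_s$ and $\sqrt{V_s}$ are smooth functions of $s$, $x_s$ and finitely many integrals

$$\int_{0<r_1<\dots<r_l<s}F(s,B_s,r_1,B_{r_1},\dots,r_l,B_{r_l})\,dr_1\cdots dr_l,$$

with $0\le l\le2$ and $F$ smooth. By Itô's formula, the coefficients of such an integral are sums of integrals of the same form. The coefficients of $x$ are $-V/2$ and $\sqrt V$. So this class of processes is closed under taking Itô coefficients. The two descriptions agree on $[s_0/2,s_0]$, so the coefficients in every layer are continuous on $[0,2]$, and the model is regular. ∎
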